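# The Communication Complexity of Approximately Fair Chore Division with Externalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a chore is divided under externalities, an agent's disutility depends on who performs each part of it. We determine, up to polylogarithmic factors, how much $n$ such agents must communicate to divide it fairly. For bounded disutility densities, error $\epsilon\le n^{-6}$ and allocations with at most $1/(600n^2\epsilon)$ cuts, the answer is $n^2$ bits for $\epsilon$-proportionality, $n^3$ bits for $\epsilon$-swap envy-freeness and $n^4$ bits for $\epsilon$-swap stability. The lower bounds hold for randomized protocols with arbitrary messages. The bound for swap stability is attained by a randomized protocol that only asks agents to evaluate fractional allocations. The extended Robertson-Webb model cannot match it: for $\epsilon\le n^{-40}$ and at most $\epsilon^{-1/10}$ cuts, that model needs $\Theta(n^5\log(1/\epsilon))$ queries.

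**Keywords:** Chore Division · Externalities · Communication Complexity

## 1 Introduction

A heterogeneous chore is to be shared among $n$ agents whose preferences are private. In the classical model, the cost of finding a fair division is measured by the number of questions put to the agents. Proportionality takes $O(n\log n)$ queries deterministically and $O(n)$ expected queries with randomization [12,20].

With externalities, each agent has $n$ disutility functions, one for each agent who might do the work. Three fairness notions have been studied in this setting. *Proportionality* bounds each agent's total disutility. *Swap envy-freeness* [23] says that no agent wants to trade pieces with another. *Swap stability* [8] says that no agent wants any two agents to trade.

Sanpui [19] singles out as a significant open problem the search for a query model, and for efficient protocols, for swap envy-freeness and swap stability with any number of agents. To judge a proposed model, one needs to know how much information any model must extract. We find this amount for approximate fairness, and we give a simple model that attains it.

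### 1.1 Previous Work: Protocols under Externalities

Brânzei, Procaccia and Zhang [8] introduced cake cutting with externalities. They derived the existence of swap stable allocations from Alon's splitting theorem [2]. They also extended the Robertson-Webb model by allowing queries about each of the $n^2$ functions separately, and showed that no finite protocol in this model is exactly proportional, even for two agents.

Sanpui [19] carried the theory over to chores. He gave a linear program for explicitly described piecewise constant disutilities, and approximation algorithms polynomial in $1/\epsilon$ for Lipschitz disutilities. Neither paper gives a lower bound that grows with $n$ on the information needed.

### 1.2 Related Works

Alon and Graur [3] split several measures almost evenly with a number of cuts logarithmic in $1/\epsilon$. Our Proposition 1 adapts their method. Procaccia and Wang [17] and Brânzei and Nisan [7] prove query lower bounds for approximately equitable and perfect division in terms of $\epsilon$. Brânzei and Nisan [6] introduced the communication complexity of cake cutting, again with emphasis on the dependence on $\epsilon$.

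Without externalities, exact envy-free cake cutting is now known to take polynomially many expected queries [15]. Connor et al. [10] give tight asymptotic fairness guarantees for indivisible items with externalities. Communication lower bounds for linear systems appear in [24]. The balancing problem below differs from those systems in being highly underdetermined, so a protocol may choose among very many solutions.

### 1.3 Our Results

Suppose that the densities are at most $M$, and let $L=\lceil\log(2nM/\epsilon)\rceil$.

| Fairness notion | Bits, up to a factor $L^{O(1)}$ | Extended Robertson-Webb queries |
|---|---|---|
| $\epsilon$-proportional | $n^2$ | $O(n^2L)$ |
| $\epsilon$-swap envy-free | $n^3$ | $O(n^3L)$ |
| $\epsilon$-swap stable | $n^4$ | $O(n^5L)$ and $\Omega(n^5\log\frac1\epsilon)$ |

The lower bounds assume that $\epsilon$ is polynomially small and that the number of cuts is limited, as specified in Theorems 3 and 4.

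In Section 3, we show that small teams of agents can force a fair allocation to split given functions evenly. In Section 4, we give the protocols. The main one finds an $\epsilon$-swap stable allocation with $O(n^4L^4)$ queries about fractional allocations. In Section 5, we prove the lower bounds. They rest on a theorem about distributed balancing of random vectors, which also applies to consensus division without externalities. Section 6 combines the bounds. All proofs are in the appendix.

## 2 Preliminaries

The chore is $[0,1]$ and the set of agents is $N=[n]$, with $n\ge3$. Agent $i$ privately holds measurable functions $v_{i,j}:[0,1]\to[0,M]$ for $j\in N$, where $M\ge1$ is known. If agent $j$ performs the piece $X$, agent $i$ suffers $V_{i,j}(X)=\int_Xv_{i,j}$. As in [19], we normalize so that $\sum_jV_{i,j}([0,1])=1$.

An allocation $A=(A_1,\dots,A_n)$ partitions the whole chore into finite unions of intervals. Its *cuts* are the points where the owner changes.

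Throughout, $0<\epsilon\le1/2$ and $\log$ has base 2. For a function $h$ we write $h(X)=\int_Xh$. The length of $X$ is $|X|$. The Euclidean and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. All implicit constants are absolute.

### 2.1 Fairness notions

**Definition 1 ($\epsilon$-Proportionality).** For all $i$, $\ \sum_jV_{i,j}(A_j)\le\frac1n+\epsilon$.

**Definition 2 ($\epsilon$-Swap Envy-freeness).** For all $i,j$, $\ V_{i,i}(A_i)+V_{i,j}(A_j)\le V_{i,i}(A_j)+V_{i,j}(A_i)+\epsilon$.

**Definition 3 ($\epsilon$-Swap Stability).** For all $i,j,k$, $\ V_{i,j}(A_j)+V_{i,k}(A_k)\le V_{i,j}(A_k)+V_{i,k}(A_j)+\epsilon$.

### 2.2 Protocols

The extended Robertson-Webb model has two queries. $\mathbf{Evaluate}_{i,j}(x,y)$ returns $V_{i,j}([x,y])$, and $\mathbf{Cut}_{i,j}(x,\alpha)$ returns a point $y$ with $V_{i,j}([x,y])=\alpha$. We propose to use the following query instead.

**Definition 4 (Value Query).** A *fractional allocation* is a tuple $\varphi$ of step functions $\varphi_j\ge0$ with $\sum_j\varphi_j\le1$. The query $\mathbf{Value}_i(\varphi)$ returns $\sum_j\int\varphi_jv_{i,j}$.

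This is agent $i$'s expected disutility when each point $x$ goes to agent $j$ with probability $\varphi_j(x)$. An Evaluate query is a special case. By rescaling and separating signs, two Value queries give $\sum_j\int\varphi_jv_{i,j}$ for arbitrary real step functions.

**Definition 5 (Communication Protocol).** The agents share random coins and write bits on a public board. The board and the coins determine the next speaker and the final output. A written bit may be any function of the board, the coins and the speaker's input.

In every model, cost is measured in the worst case, and a randomized protocol must succeed with probability at least $2/3$ on every instance.

Some limit on the number of cuts is necessary for any lower bound. By Hoeffding's inequality, assigning $O(M^2\epsilon^{-2}\log n)$ equal cells at random satisfies all three notions with probability $2/3$, using no communication.

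## 3 Relationship Between Fairness and Consensus

Let $r=\lfloor n/2\rfloor$.

**Lemma 1.** *Let $h,h_1,\dots,h_r:[0,1]\to[-1,1]$ be step functions. Each team below can be given normalized disutilities with values in $[\frac1{2n},\frac3{2n}]$, depending only on these functions, so that the following hold whatever the other agents' disutilities are.*

1. *Two agents force every $\epsilon$-proportional allocation to satisfy $|h(A_1\cup\dots\cup A_r)-h(A_{r+1}\cup\dots\cup A_{2r})|\le16n\epsilon$. One further agent forces $|A_1\cup\dots\cup A_{2r}|\ge1-\frac1n-4n\epsilon$.*
2. *Two agents force every $\epsilon$-swap envy-free allocation to satisfy $|h(A_j)-h(A_k)|\le16n\epsilon$ for all $j,k$.*
3. *Four agents force every $\epsilon$-swap stable allocation to satisfy $|h_l(A_j)-h_l(A_k)|\le16n\epsilon$ for all $j,k$ and all $l\le r$.*

## 4 Existence of Efficient Protocols

We begin with what Evaluate queries can do.

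**Proposition 1.** *Deterministic protocols find $\epsilon$-proportional, $\epsilon$-swap envy-free and $\epsilon$-swap stable allocations with $O(n^2L)$, $O(n^3L)$ and $O(n^5L)$ Evaluate queries, respectively. They make $O(nL)$, $O(n^2L)$ and $O(n^3L)$ cuts, and can be implemented with $O(L)$ bits per query.*

For swap stability, this protocol evaluates all $n^2$ functions on about $n^3$ intervals. The next protocol also cuts about $n^3$ intervals, but it fully evaluates only a $1/n$ fraction of them.

For an interval $I$, let $a(I)=(V_{i,j}(I))_{i,j}\in\mathbb R^{n^2}$. For a sufficiently large constant $C_0$, put
$$\kappa=\frac1{C_0L},\qquad\tau=\frac\kappa n,\qquad\rho=\kappa\epsilon^2 .$$

> **Algorithm 1**
>
> *Cutting phase.* Let $H_0=\rho\,\mathrm{Id}$. For $u=1,2,\dots$, until the chore is exhausted:
>
> 1. From the left end of what remains, cut an interval $I_u$ whose vector $a_u=a(I_u)$ satisfies $\lambda_u:=a_u^\top H_{u-1}^{-1}a_u\in[\tau/16,\tau]$. The last interval may have $\lambda_u<\tau/16$.
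> 2. With probability $1/n$, *mark* $I_u$, set $s_u=n$ and query $a_u$. Otherwise set $s_u=0$. Let $H_u=H_{u-1}+s_ua_ua_u^\top$.
>
> *Assignment phase.* Let $U$ be the number of intervals, and let $y_U^j=0$ for all $j\in N$. Write $e_u^j=\sum_{t>u}(\mathbf 1[I_t\subseteq A_j]-\frac1n)a_t$. For $u=U,\dots,1$:
>
> 3. Give $I_u$ to agent $j$ with probability $\frac1n-\langle a_u,y_u^j\rangle$.
> 4. For every $j$, set $y_{u-1}^j=y_u^j+s_u\big(4a_u^\top H_{u-1}^{-1}e_u^j-2\langle a_u,y_u^j\rangle\big)H_{u-1}^{-1}a_u$.

The vector $e_u^j$ is the current imbalance of agent $j$'s piece. The protocol never learns it in full, and measures just one linear function of it at each marked interval. These measurements steer the assignment so that the imbalance shrinks together with $H_u$.

The marking rule is inspired by online row sampling [9], and the biased assignment by the self-balancing walk [4]. We estimate $\lambda_u$ by random projections, as in [22].

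**Theorem 1.** *Algorithm 1 can be implemented with $O(n^4L^4)$ Value queries, or with $O(n^4L^5)$ bits of communication, and polynomially many arithmetic operations. It makes $O(n^3L^2)$ cuts, and its output is $\epsilon$-swap stable with probability at least $2/3$.*

## 5 Complexity Considerations

**Definition 6 (Balancing Problem).** Each of $d$ players holds an independent uniform vector $g_i\in\{-1,1\}^m$. They must output $k$ nonzero vectors $x_1,\dots,x_k\in\{-1,0,1\}^m$ with disjoint supports such that $|\langle g_i,x_l\rangle|\le\|x_l\|/2$ for all $i,l$.

**Theorem 2.** *Let $m$ be sufficiently large and $(\log m)^{20}\le d\le m$. Every communication protocol that solves the balancing problem with probability at least $2/3$ uses at least $kd^2/(\log m)^{20}$ bits.*

There are only $kd$ constraints, so the theorem says that each costs nearly $d$ bits.

The idea is as follows. If the players have said little about the support of some $x_l$, then a small sample of its coordinates reproduces how the public knowledge of $\langle g_i,x_l\rangle$ evolved. For a fixed sample, it is exponentially unlikely that this evolution ends near zero for almost every player. There are few enough samples for a union bound.

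The sampling step is Maurey's empirical method [16]. We also refine the protocol so that all posterior distributions are subgaussian, in the spirit of the decompositions in [11,14].

**Theorem 3.** *There is a constant $C$ with the following property. Let $T\ge n$ be an integer and let $\epsilon\le1/(600n^2T)$. Every randomized communication protocol that makes at most $T$ cuts needs at least $\lfloor n^p/(\log T)^C\rfloor$ bits, where $p=2$ for $\epsilon$-proportionality, $p=3$ for $\epsilon$-swap envy-freeness and $p=4$ for $\epsilon$-swap stability. This holds already for $M=1$.*

The argument also applies without externalities.

**Corollary 1.** *Let $T,\epsilon$ be as in Theorem 3 and let $2\le k\le n$. Suppose that each of $n$ agents holds one probability density bounded by $3$. Dividing $[0,1]$ with at most $T$ cuts into $k$ pieces that every agent values within $\epsilon$ of $1/k$ requires $\lfloor kn^2/(\log T)^C\rfloor$ bits.*

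Next we show that the extended Robertson-Webb model loses a factor of $n$ for swap stability, even with exact real answers. The hard instance hides about $n^3$ cells, all of which must be cut. Their positions are masked by a real analogue of secret sharing [21], so that one step of a binary search costs about $n^2$ queries.

**Theorem 4.** *Let $n$ be sufficiently large and $\epsilon\le n^{-40}$. Every randomized protocol in the extended Robertson-Webb model that finds an $\epsilon$-swap stable allocation with at most $\epsilon^{-1/10}$ cuts makes $\Omega(n^5\log(1/\epsilon))$ queries. This holds already for $M=1$.*

## 6 Optimal Protocols

For large $n$, $\epsilon\le n^{-6}$ and $M\le1/\epsilon$, the protocols of Section 4 make fewer than $T=\lfloor1/(600n^2\epsilon)\rfloor$ cuts. Proposition 1 and Theorems 1 and 3 therefore give our main result.

**Theorem 5.** *Let $n$ be sufficiently large, $\epsilon\le n^{-6}$ and $1\le M\le1/\epsilon$, and allow at most $1/(600n^2\epsilon)$ cuts. Up to factors polynomial in $\log(1/\epsilon)$, the randomized communication complexities of $\epsilon$-proportionality, $\epsilon$-swap envy-freeness and $\epsilon$-swap stability are $n^2$, $n^3$ and $n^4$, respectively. All three are attained by protocols that use only Value queries.*

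In this range, no query model in which one agent answers with polylogarithmically many bits can improve on Value queries by more than a polylogarithmic factor.

## Appendix

We use four standard facts. Here and below, $c$ denotes a positive absolute constant that may change from line to line.

- **Freedman's inequality [13].** Suppose that a martingale starts at $0$, has increments bounded by $b$ in absolute value, and has conditional variances summing to at most $\sigma^2$. Its final absolute value exceeds $t$ with probability at most $2\exp(-t^2/(2\sigma^2+2bt))$.
- **Random projections [1].** The average of $\langle g,y\rangle^2$ over $l$ independent uniform sign vectors $g$ is within a factor $2$ of $\|y\|^2$ with probability at least $1-2e^{-cl}$.
- **Hanson-Wright bound [18].** For a uniform sign vector $g$ and a symmetric matrix $\Omega$ of operator norm at most $c$, we have $\ln\mathbb E\exp(g^\top\Omega g-\operatorname{tr}\Omega)=O(\|\Omega\|_F^2)$.
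- **Restricted isometry [5].** For large $D$, there is a $\lfloor D/2\rfloor\times D$ matrix $F$ with $\|w\|/2\le\|Fw\|\le2\|w\|$ for every $w$ that has at most $cD$ nonzero entries.

## Relationship Between Fairness and Consensus

**Proof of Lemma 1.** Given functions $f_{i,j}$ with values in $[-1,1]$, put
$$v_{i,j}=\frac1n\Big(1+\frac{f_{i,j}-c_i}4\Big),\qquad c_i=\frac1n\sum_jf_{i,j}([0,1]).\tag{1}$$
These functions are normalized and have the required range. Let $\delta=4n\epsilon$. Agent $i$'s proportionality condition becomes $\sum_jf_{i,j}(A_j)\le c_i+\delta$. Her condition on swapping $j$ and $k$ becomes
$$(f_{i,j}-f_{i,k})(A_j)\le(f_{i,j}-f_{i,k})(A_k)+\delta.$$
Any $f_{i,j}$ not specified below is zero.

*Part 1.* The first agent has $f_{i,j}=h$ for $j\le r$ and $f_{i,j}=-h$ for $r<j\le2r$. The second has the opposite signs. Both have $c_i=0$, which gives the first claim. If $n$ is odd, an agent with $f_{i,n}=1$ forces $|A_n|\le\frac1n+\delta$. If $n$ is even, the second claim is trivial.

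*Part 2.* Call the agents $i$ and $i'$. Let $f_{i,i'}=h$, let $f_{i,j}=-h$ for $j\notin\{i,i'\}$, and let $f_{i',j}=h$ for $j\ne i'$. Then
$$h(A_{i'})\le h(A_i)+\delta,\qquad h(A_i)\le h(A_j)+\delta\ \ (j\ne i'),\qquad h(A_j)\le h(A_{i'})+\delta\ \ (\text{all }j).$$
Hence every $h(A_j)$ lies in $[h(A_i)-\delta,h(A_i)+2\delta]$.

*Part 3.* Two agents have $f_{i,l}=\pm h_l$ for $l\le r$, one agent for each sign. They force $|h_l(A_l)-h_l(A_k)|\le\delta$ for $k>r$. The other two have $f_{i,r+l}=\pm h_l$, and force $|h_l(A_{r+l})-h_l(A_k)|\le\delta$ for $k\le r$. Hence every $h_l(A_k)$ is within $2\delta$ of $h_l(A_l)$. ∎

## Existence of Efficient Protocols

**Proof of Proposition 1.** Each notion consists of $P$ inequalities, where $P=n$, $n(n-1)$ or $n\binom n2$. Each inequality bounds a linear form in the fractional allocation. With $\epsilon=0$, it holds with equality when all shares are $1/n$.

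We maintain a partition into intervals, each carrying a vector of shares. An interval is *active* if at least two of its shares are positive. We start with $[0,1]$ and equal shares.

In a round, halve every active interval and let both halves inherit its shares. Consider the polytope of nonnegative shares on these halves that vanish where the current shares vanish, sum to $1$ on each half, and preserve all $P$ forms. Move to a vertex of this polytope. At a vertex, the number of positive shares exceeds the number of halves by at most $P$. So at most $P$ intervals remain active, and they carry at most $2P$ positive shares.

To write down the polytope, we need the coefficients of each positive share, say that of agent $j$ in interval $I$. These require:

- for proportionality, the $n$ values $V_{i,j}(I)$;
- for swap envy-freeness, the at most $3n$ values $V_{i,i}(I)$, $V_{i,j}(I)$ and $V_{j,i}(I)$;
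- for swap stability, all $n^2$ values on $I$.

A round thus costs $O(n^2)$, $O(n^3)$ or $O(n^5)$ queries and adds at most $P$ cuts. After $O(L)$ rounds, the active intervals have total length at most $\epsilon/(2M)$. Giving each of them to an arbitrary agent changes every form by at most $\epsilon$.

For the implementation in bits, note that all cuts lie on a grid of mesh $2^{-b}$, where $b$ is a large multiple of $L$. Each agent replaces $v_{i,j}$ on every grid cell by its average, rounded down to a multiple of $2^{-b}$. The answers then have $O(L)$ bits, and each fairness inequality changes by $O(n2^{-b})$. It suffices to run the protocol with $\epsilon/2$. ∎

The analysis of Algorithm 1 uses the adjoint of its assignment phase. Starting from an index $v$ and vectors $z_v,w_v$, define for $u>v$
$$\alpha_u=\langle z_{u-1},a_u\rangle,\qquad\beta_u=w_{u-1}^\top H_{u-1}^{-1}a_u,$$
$$z_u=z_{u-1}+4s_u\beta_uH_{u-1}^{-1}a_u,\qquad w_u=w_{u-1}-(\alpha_u+2s_u\beta_u)a_u.\tag{2}$$
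For $u\ge v$, let
$$\Phi_u=z_u^\top H_uz_u+2\langle z_u,w_u\rangle+2w_u^\top H_u^{-1}w_u.$$

**Lemma 2.** *Suppose that $\lambda_u\le\tau$ for all $u$, and that $z_v,w_v$ are determined by the first $v$ steps of the cutting phase. With probability at least $1-e^{-c/\kappa}$,*
$$\sum_{u>v}\alpha_u^2\le4\Phi_v\qquad\text{and}\qquad\alpha_u^2+\beta_u^2\le6\tau\Phi_v\ \text{ for all }u>v.$$

*Proof.* The eigenvalues of $\left(\begin{smallmatrix}1&1\\1&2\end{smallmatrix}\right)$ exceed $1/3$, so $\Phi\ge\frac13(z^\top Hz+w^\top H^{-1}w)$. By the Cauchy-Schwarz inequality,
$$q_u:=\alpha_u^2+\beta_u^2\le3\tau\Phi_{u-1}.\tag{3}$$

Drop the index $u$ and put $\gamma=\alpha+2s\beta$. Direct expansion and the Sherman-Morrison formula give
$$\begin{aligned}
\Delta(z^\top Hz)&=8s\alpha\beta+16s^2\lambda\beta^2+s(\alpha+4s\lambda\beta)^2,\\
\Delta\langle z,w\rangle&=4s\beta^2-\gamma(\alpha+4s\lambda\beta),\\
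\Delta(w^\top H^{-1}w)&=-2\gamma\beta+\gamma^2\lambda-\frac{s(\beta-\gamma\lambda)^2}{1+s\lambda}.
\end{aligned}$$
Both $\lambda$ and $s\lambda$ are at most $\kappa$. Therefore
$$\Delta\Phi=(s-2)\alpha^2+4(s-1)\alpha\beta-2s\beta^2+O\big(\kappa(1+s)q\big).$$
The variable $s$ has mean $1$ and is drawn after $\alpha$ and $\beta$ are fixed. So, conditionally on everything before that draw, $\mathbb E\,\Delta\Phi=-\alpha^2-2\beta^2+O(\kappa q)$.

Let $\Psi_u=\Phi_u+\frac12\sum_{v<t\le u}q_t$. For small $\kappa$, we obtain from (3)
$$\mathbb E\,\Delta\Psi\le-q/4,\qquad|\Delta\Psi|=O((1+s)q)=O(\kappa\Psi_{u-1}),\qquad\mathbb E(\Delta\Psi)^2=O(\kappa q\Psi_{u-1}).$$
We have $(1+x)^p\le1+px+p^2x^2$ whenever $p\ge1$ and $|px|\le1$. Hence $\Psi_u^{\,p}$ is a supermartingale for $p=c/\kappa$. By the maximal inequality, $\Psi_u\le2\Phi_v$ for all $u$ with probability at least $1-2^{-p}$. This and (3) give both bounds. ∎

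**Proof of Theorem 1.** For a known vector $y$, each of $\langle y,a(I)\rangle$ and $\langle y,e_u^j\rangle$ is a sum of $n$ terms, one known to each agent. It therefore costs $2n$ Value queries. To cover the implementation in bits, we allow these sums an error $\vartheta=2^{-\Theta(L)}$, with a sufficiently large constant in the exponent. If any cap below is exceeded, the protocol stops with an arbitrary allocation.

*Step 1 of the algorithm.* Let $H=H_{u-1}$ and $\lambda(I)=a(I)^\top H^{-1}a(I)$. Since $H\succeq\rho\,\mathrm{Id}$ and $\|a(I)\|\le nM|I|$, there is a fixed grid of mesh $2^{-O(L)}$ on whose cells $\sqrt\lambda\le\sqrt\tau/12$.

We test an interval $I$ by averaging $\langle H^{-1/2}g,a(I)\rangle^2$ over $O(L)$ random sign vectors $g$. We call $I$ *large* if the average exceeds $\tau/4$, and *small* otherwise. With probability $0.99$, throughout the run, all large intervals have $\lambda\ge\tau/9$ and all small intervals have $\lambda\le\tau$. In the analysis we end the phase at the first incorrect test, so that Lemma 2 applies.

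Let $[x,1]$ be the remaining chore. If it is small, it is the last interval. Otherwise, binary search finds adjacent grid points $x'<x''$ such that $[x,x']$ is small and $[x,x'']$ is large. Then $I_u=[x,x']$ satisfies $\sqrt{\lambda_u}\ge\sqrt\tau/3-\sqrt\tau/12=\sqrt\tau/4$, as required. This step costs $O(nL^2)$ queries.

*The number of intervals.* Every mark, except possibly one on the last interval, multiplies $\det H$ by $1+n\lambda_u\ge1+\kappa/16$. Also $H\preceq(\rho+n^3M^2)\mathrm{Id}$. So there are $O(n^2L/\kappa)=O(n^2L^2)$ marks. By Markov's inequality, $U=O(n^3L^2)$ with probability $0.99$.

*Step 4 of the algorithm.* This step acts only at marked intervals, where $a_u$ is known. We query the $n$ numbers $a_u^\top H_{u-1}^{-1}e_u^j$, at a cost of $O(n^2)$ queries. Their true sum is zero, so we subtract the mean of the answers. The resulting errors $\zeta_u^j$ are at most $2\vartheta$ in absolute value and sum to zero. Thus $\sum_jy_u^j=0$ at all times.

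*Step 3 of the algorithm.* Choose $j\in N$ and $\omega\in[0,2]$ uniformly. Accept $j$ if $\omega\le1-n\langle a_u,y_u^j\rangle$, and otherwise repeat. Suppose that
$$|\langle a_u,y_u^j\rangle|\le1/n\quad\text{for all }j.\tag{4}$$
Then each trial is accepted with probability $1/2$, and the accepted agent has the required distribution. With probability $0.99$, no interval needs more than $O(L)$ trials and no comparison is changed by the error $\vartheta$. We may therefore analyze the process with exact sampling.

The total number of queries is $O(U\cdot nL^2+n^2L^2\cdot n^2)=O(n^4L^4)$.

*Correctness.* Fix $j$ and omit it from the notation. As long as (4) has held, the variables
$$\xi_u=\mathbf 1[I_u\subseteq A_j]-\tfrac1n+\langle a_u,y_u\rangle$$
are martingale differences with $|\xi_u|\le1$ and conditional variance at most $2/n$. If (4) ever fails, set all remaining $\xi_u$ to zero.

We have $e_{u-1}=e_u+(\xi_u-\langle a_u,y_u\rangle)a_u$. Together with Step 4 and (2), this gives
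$$\langle z_{u-1},e_{u-1}\rangle+\langle w_{u-1},y_{u-1}\rangle=\langle z_u,e_u\rangle+\langle w_u,y_u\rangle+\alpha_u\xi_u+4s_u\beta_u\zeta_u.$$
Since $e_U=y_U=0$, whenever (4) holds for all $u>v$ we get
$$\langle z_v,e_v\rangle+\langle w_v,y_v\rangle=\sum_{u>v}(\alpha_u\xi_u+4s_u\beta_u\zeta_u).\tag{5}$$
The coefficients depend only on the cutting phase, on which we now condition. We use two kinds of starting vectors.

First take $(z_v,w_v)=(0,a_v)$, so that $\Phi_v\le2\tau$. Lemma 2 gives $\sum\alpha_u^2\le8\tau$ and $|\alpha_u|,|\beta_u|\le4\tau$. By Freedman's inequality, $|\sum\alpha_u\xi_u|\le\frac1{2n}$ except with probability $2e^{-c/(n\tau)}=2e^{-c/\kappa}$. The terms containing $\zeta_u$ contribute less than $\frac1{2n}$. By (5), condition (4) also holds at $v$.

Next take $v=0$ and $w_0=0$, and let $z_0$ be a coordinate vector, so that $\Phi_0=\kappa\epsilon^2$. Lemma 2 gives $\sum\alpha_u^2\le4\kappa\epsilon^2$ and $|\alpha_u|,|\beta_u|\le3\kappa\epsilon$. In the same way, $|\langle z_0,e_0\rangle|\le\epsilon/4$ except with probability $2e^{-c/\kappa}$.

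There are $O(nU+n^3)$ such events, including those from Lemma 2. For large $C_0$, they all hold with probability $0.99$. In that case
$$\big|V_{i,l}(A_j)-V_{i,l}([0,1])/n\big|\le\epsilon/4\qquad\text{for all }i,l,j,$$
so $A$ is $\epsilon$-swap stable.

*Bits.* Round the instance as in Proposition 1, so that the marked vectors can be sent exactly. While (4) holds, each update changes $y^j$ by at most $2^{O(L)}$. All other requested numbers are therefore at most $2^{O(L)}$ in absolute value, and $O(L)$ bits per answer give accuracy $\vartheta$. ∎

## Complexity Considerations

### Making the posteriors subgaussian

For a nonempty set $Z\subseteq\{-1,1\}^m$, let $\mu$ and $\Sigma$ be the mean and covariance of a uniform $g\in Z$. Let $\operatorname{def}(Z)=\ln(2^m/|Z|)$. Call $Z$ *tame* if
$$\Pr_{g\in Z}[\langle g-\mu,v\rangle\ge t]\le e^{1-t^2/4}\qquad\text{for all unit vectors }v\text{ and all }t>0.$$

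At any point of a deterministic protocol for the balancing problem, the inputs are conditionally independent and uniform on sets $Z_1,\dots,Z_d$. A message changes only the speaker's set.

**Lemma 3.**

1. *Every $Z$ satisfies $\|\mu\|^2\le2\operatorname{def}(Z)$.*
2. *A tame $Z$ satisfies $\Sigma\preceq22\,\mathrm{Id}$ and $\|\Sigma-\mathrm{Id}\|_F^2=O(\operatorname{def}(Z))$. It also satisfies $\mathbb E_{g\in Z}\exp(\langle g-\mu,v\rangle^2/8)\le7$ for all unit $v$.*
3. *In a deterministic $q$-bit protocol, each speaker can append a message to her bit so that all sets are tame after each of the $q$ turns, and so that $\mathbb E\sum_i\operatorname{def}(Z_i)\le2q$ at the end.*

*Proof.* For every function $f$ on the cube, Jensen's inequality gives
$$\mathbb E_{g\in Z}f(g)\le\operatorname{def}(Z)+\ln\mathbb E_{g\in\{-1,1\}^m}e^{f(g)}.$$
Taking $f(g)=\langle\mu,g\rangle$ proves part 1.

The first and last claims of part 2 follow by integrating the tail bound. For the remaining claim, take $f(g)=g^\top\Omega g-\operatorname{tr}\Omega$, where $\Omega=\eta(\Sigma-\mathrm{Id})$ and $\eta$ is a small constant. The left side is at least $\eta\|\Sigma-\mathrm{Id}\|_F^2-\eta\|\mu\|^2$. By the Hanson-Wright bound, the right side is at most $\operatorname{def}(Z)+O(\eta^2)\|\Sigma-\mathrm{Id}\|_F^2$. Now apply part 1.

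For part 3, the full cube is tame by Hoeffding's inequality. While the speaker's set is not tame, she takes a violating pair $(v,t)$, chosen by a fixed rule, and announces whether $\langle g-\mu,v\rangle\ge t$. Her set shrinks strictly, so this process ends.

If the announced event has probability $p>e^{1-t^2/4}$, the announcement has entropy at most $p\ln(e/p)\le pt^2/4$. It also moves her mean by at least $pt^2$ in expected squared norm.

Let $h$ be the total conditional entropy of these announcements. The quantity $D=\mathbb E\sum_i\operatorname{def}(Z_i)$ is the entropy of the refined transcript, so $D\le q\ln2+h$. The means are martingales, so their increments are orthogonal, and $4h\le\mathbb E\sum_i\|\mu_i\|^2\le2D$. Hence $D\le2q\ln2$. ∎

### A lemma on scalar martingales

Fix a sufficiently large number $\Lambda$. A *record* is a finite sequence of steps. Step $t$ consists of a finitely supported mean-zero distribution of a pair $(X,Y)\in\mathbb R^2$, with expectation denoted $\mathbb E_t$, together with an outcome $(X_t,Y_t)$. Put
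$$S_t=\sum_{u\le t}X_u,\qquad W_t=\sum_{u\le t}Y_u,\qquad R_t=\sum_{u\le t}\mathbb E_uX^2.$$
The record is *quiet* if it has the following three properties.

- **(a)** $\mathbb E_tX^2\le\Lambda$ for all $t$, and $\sum_t\mathbb E_t\big[X^2\mathbf 1_{|X|>\Lambda}+Y^2\mathbf 1_{|Y|>\Lambda}\big]\le\Lambda^{-3}$.
- **(b)** $|W_t-R_t|\le\Lambda$ whenever $R_t\le2\Lambda^2$.
- **(c)** At the end, either $R>\Lambda^2$ or $S^2+W-R\le-1/2$.

In the application, $S_t$ approximates the posterior mean of a normalized inner product, and $1+W_t-R_t$ approximates its posterior variance.

**Lemma 4.** *Suppose that $d$ records are built in a bounded number of steps. In each step, one record and one distribution are chosen as a function of the past, and the outcome is drawn from that distribution. Then, except with probability $\exp(-d/(7\Lambda^5))$, more than $d/(2\Lambda^5)$ of the records are not quiet.*

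*Proof.* We first show that a single record is quiet with probability at most $1-\Lambda^{-5}$.

Stop before the first step $t$ at which one of the following occurs:

- (a) fails for the steps up to and including $t$;
- $R_{t-1}>\Lambda^2$ or $|W_{t-1}-R_{t-1}|>\Lambda$;
- the previous outcome was a *large jump*, meaning that one of its coordinates exceeded $\Lambda$ in absolute value.

Each of these conditions is known before the outcome of step $t$ is drawn. By (a), the stopped process has a large jump with probability at most $\Lambda^{-5}$.

Replace $X$ and $Y$ by $X\mathbf 1_{|X|\le\Lambda}$ and $Y\mathbf 1_{|Y|\le\Lambda}$, and subtract their means. Let $S'$ and $W'$ be the resulting stopped martingales, whose increments are at most $2\Lambda$. Let $R'$ be the sum of the conditional variances of $S'$. By (a), $|R-R'|\le2\Lambda^{-3}$. Until a large jump occurs, we also have $|S-S'|\le\Lambda^{-4}$ and $|W-W'|\le\Lambda^{-4}$.

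At the stopping time, $R'\le2\Lambda^2$ and $|W'|\le2\Lambda^2$. Freedman's inequality gives $\mathbb ES'^4=O(\Lambda^4)$. So $\Xi=S'^2-R'+W'$ has mean zero and variance $O(\Lambda^4)$. By the one-sided Chebyshev inequality,
$$\Pr[\Xi\le-1/4]\le1-c\Lambda^{-4}.$$

Now consider a quiet record with no large jump before the stop. If its final value of $R$ is at most $\Lambda^2$, it is never stopped. Then (b) and (c) give $S^2\le\Lambda$ and $\Xi\le-1/4$.

Otherwise it runs until $R$ first exceeds $\Lambda^2$. Since $R$ is increasing, (b) shows that $W'$ climbs to $\Lambda^2-2\Lambda$ without ever falling more than $3\Lambda$ below an earlier value. From any stopping time, $W'$ gains $5\Lambda$ before losing more than $3\Lambda$ with probability at most $1/2$, by optional stopping. Each such gain is less than $7\Lambda$. So the climb has probability at most $2^{1-\Lambda/7}$.

In total, the record is quiet with probability at most
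$$1-c\Lambda^{-4}+\Lambda^{-5}+2^{1-\Lambda/7}\le1-\Lambda^{-5}.$$

For $d$ records, let $\operatorname{val}_i$ be the supremum, over all ways of continuing the current $i$th record for boundedly many steps, of the probability that it ends quiet. A step changes only one of these values and does not increase it in expectation. Hence $\prod_i(1+\operatorname{val}_i)/2$ is a supermartingale. It starts at or below $\exp(-d/(2\Lambda^5))$. It ends at or above $2^{-f}$ if exactly $f$ records are not quiet. Markov's inequality completes the proof, because $(1-\ln2)/2>1/7$. ∎

### The communication lower bounds

**Proof of Theorem 2.** Let $\Lambda=\log m$, and let the protocol use $Q$ bits. We may assume that $Q\le m^3$. By fixing the coins, we may also assume that the protocol is deterministic.

After the output is determined, let each player announce whether all her constraints hold. Pad the protocol to $q\le2(Q+d)$ bits, where $q$ is a power of two, and refine it by Lemma 3. On a successful run, every vector in the final set $Z_i$ then satisfies player $i$'s constraints.

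*Step 1: measuring what is said about a set of coordinates.* Fix a player $i$. Let $\mu_t$ and $\Sigma_t$ describe her set after turn $t$. Let $\mathbb E_t$ denote the average over the possible outcomes of turn $t$, given the earlier turns. Put
$$\Gamma_t=\sum_{u\le t}\mathbb E_u[\Delta\mu_u\Delta\mu_u^\top],\qquad B_t=\Sigma_t+\Gamma_t-\mathrm{Id}.$$
By the law of total variance, $\Delta B_t=\Sigma_t-\mathbb E_t\Sigma_t$. So $B_t$ is a martingale starting at $0$.

Given the first $t-1$ turns, $\Delta\Gamma_t$ is known, and the expectation of $\Gamma_q-\Gamma_{t-1}$ is at most $\Sigma_{t-1}\preceq22\,\mathrm{Id}$. Thus
$$\mathbb E\|\Gamma_q\|_F^2\le2\sum_t\mathbb E\operatorname{tr}\big(\Delta\Gamma_t(\Gamma_q-\Gamma_{t-1})\big)\le44\,\mathbb E\operatorname{tr}\Gamma_q=44\,\mathbb E\|\mu_q\|^2.$$
With Lemma 3, this gives $\mathbb E\|\mu_q\|^2+\mathbb E\|B_q\|_F^2=O(\mathbb E\operatorname{def}(Z_i))$.

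For $J\subseteq[m]$, let $\|\cdot\|_J$ be the Euclidean norm of a vector restricted to $J$, or the Frobenius norm of a matrix restricted to $J\times J$. Define
$$\omega_i(J)=\|\mu_q\|_J^2+\sum_t\mathbb E_t\big[\|\Delta\mu_t\|_J^2+\|\Delta B_t\|_J^2\big]+\sum_{(t,t']}\|B_{t'}-B_t\|_J^2,$$
where the last sum runs over the dyadic subintervals of $(0,q]$. Let $\omega(J)=\sum_i\omega_i(J)$.

Martingale increments are orthogonal, and there are $O(\Lambda)$ dyadic levels. So $\mathbb E\,\omega([m])=O(\Lambda q)$, and with probability at least $0.9$,
$$\omega([m])=O(\Lambda q).\tag{6}$$

*Step 2: a union bound over samples.* Let $b=\lfloor d/\Lambda^7\rfloor$. Call $(\theta,\theta')$ a *sample pair* if, for some $s\in[m]$, each of the two vectors is $\sqrt s/b$ times a sum of $b$ signed coordinate vectors. There are at most $m(2m)^{2b}=\exp(O(d/\Lambda^6))$ sample pairs.

A fixed pair gives each player a record, with one step for each of her turns:
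$$(X,Y)=\big(\langle\Delta\mu_t,\theta\rangle,\ \theta^\top\Delta B_t\,\theta'\big).$$
By Lemma 4 and a union bound, with probability at least $0.9$,
$$\text{every sample pair has more than }d/(2\Lambda^5)\text{ records that are not quiet.}\tag{7}$$
From now on, fix a successful run that satisfies (6) and (7).

*Step 3: sampling an output vector.* The supports of the outputs are disjoint. So some output $x_l$ has a support $J$ with $\omega(J)\le\omega([m])/k$. Put $x=x_l/\|x_l\|$.

Draw $b$ independent uniform coordinates from $J$. Let $\theta$ be $\sqrt{|J|}/b$ times the sum of the corresponding coordinate vectors, signed as in $x$. Let $\theta'$ be an independent copy. Then $\theta$ has mean $x$, and its covariance is at most $1/b$ times the identity on $J$. Hence, for every vector $y$ and every symmetric matrix $B$,
$$\mathbb E\langle y,\theta-x\rangle^2\le\frac{\|y\|_J^2}b,\qquad\mathbb E(\theta^\top B\theta'-x^\top Bx)^2\le\frac{3\|B\|_J^2}b.\tag{8}$$

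Use stars for the quantities obtained from $(x,x)$ in place of $(\theta,\theta')$. All these vectors are held fixed inside $\mathbb E_t$. For player $i$, let
$$\mathrm{err}_i=(S_q-S_q^*)^2+\sum_t\mathbb E_t\big[(X-X^*)^2+(Y-Y^*)^2\big]+\max_t(W_t-W_t^*)^2.$$
Each interval $(0,t]$ is a disjoint union of $O(\Lambda)$ dyadic intervals. By the Cauchy-Schwarz inequality and (8), the mean of $\mathrm{err}_i$ over the sample is $O(\Lambda\,\omega_i(J)/b)$.

*Step 4: if $\mathrm{err}_i\le\Lambda^{-4}$, then record $i$ is quiet.* By Lemma 3 and Jensen's inequality, we have $|Y^*|\le22$, $\mathbb E_tX^{*2}\le22$ and $\mathbb E_t\exp(X^{*2}/8)\le7$. In particular $\mathbb E_tX^2\le\Lambda$. We also have
$$X^2\mathbf 1_{|X|>\Lambda}\le4(X-X^*)^2+4X^{*2}\mathbf 1_{|X^*|>\Lambda/2},$$
and the same inequality for $Y$. So the sum in (a) is at most $4\Lambda^{-4}+O(qe^{-\Lambda^2/64})\le\Lambda^{-3}$. This proves (a).

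The triangle inequality gives $|\sqrt{R_t}-\sqrt{R_t^*}|\le\Lambda^{-2}$. So $|R_t-R_t^*|=O(1/\Lambda)$ whenever $R_t\le2\Lambda^2$. Since $W_t^*-R_t^*=x^\top\Sigma_tx-1\in[-1,21]$, property (b) follows.

The run is successful, so $|S_q^*|\le1/2$ and
$$S_q^{*2}+W_q^*-R_q^*=\mathbb E_{g\in Z_i}\langle g,x\rangle^2-1\le-3/4.$$
If $R_q\le\Lambda^2$, removing the stars changes the left side by $O(1/\Lambda)$. This proves (c).

*Conclusion.* By Steps 3 and 4 and Markov's inequality, the expected number of records that are not quiet is $O(\Lambda^5\omega(J)/b)=O(\Lambda^6q/(kb))$. By (7), it exceeds $d/(2\Lambda^5)$. Hence $q=\Omega(kd^2/\Lambda^{18})$. Since $q\le2(Q+d)$ and $d\le kd^2/\Lambda^{20}$, the theorem follows. ∎

**Proof of Theorem 3.** Divide $[0,1]$ into $G=100nT^2$ equal cells, and identify a vector in $\{-1,1\}^G$ with a step function. Let $d=\lfloor n/4\rfloor-1$. Each player of the balancing problem simulates one team from Lemma 1.

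For proportionality and swap envy-freeness, a player's input is the team's function $h$, and $m=G$. For swap stability, her input is the concatenation of $h_1,\dots,h_r$, and $m=rG$.

For proportionality, add the further agent from part 1 of the lemma. For the other two notions, add one team whose functions are all identically $1$. Any remaining agents have $v_{i,j}=1/n$.

A fair allocation yields disjoint pairs $(X^+,X^-)$ of pieces with
$$|X^+\cup X^-|\ge1/n\qquad\text{and}\qquad|h(X^+)-h(X^-)|\le16n\epsilon\tag{9}$$
for every input function $h$. For proportionality there is one such pair. For the other notions there are $r$ of them, namely $(A_j,A_{r+j})$ for $j\le r$.

Given a pair, let $x\in\{-1,0,1\}^G$ equal $\pm1$ on the cells contained in $X^\pm$, and $0$ elsewhere. At most $T$ cells are cut, so
$$\|x\|^2\ge G/n-T\ge99T^2,\qquad|\langle h,x\rangle|\le16n\epsilon G+T\le4T\le\|x\|/2.$$
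This solves the balancing problem with $k=1$ for proportionality and with $k=r$ for swap envy-freeness. For swap stability, place each of the $r$ vectors in each of the $r$ blocks of $[m]$, which gives $k=r^2$.

Since $\log m=O(\log T)$, Theorem 2 gives the result. If its hypotheses fail, then $n\le(\log T)^{O(1)}$, and the claimed bound is zero for large $C$. ∎

**Proof of Corollary 1.** Give one agent the uniform density. Give each other agent a density proportional to $1+h/2$, where $h\in\{-1,1\}^G$ is her input. Any two pieces of a valid division satisfy $|h(X^+)-h(X^-)|\le10\epsilon$. So there are $\lfloor k/2\rfloor$ disjoint pairs satisfying (9), and the previous proof applies with $d=n-1$. ∎

### The Robertson-Webb lower bound

**Proof of Theorem 4.** Let $T=\lfloor\epsilon^{-1/10}\rfloor$ and $D=(\lfloor n/4\rfloor-1)r=\Theta(n^2)$. Let $F$ be a restricted isometry matrix with $D$ columns, valid for vectors with at most $t=\Omega(n^2)$ nonzero entries. Let $u_1,\dots,u_p$ be orthonormal vectors in its kernel, where $p=\lceil D/2\rceil$.

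*The instance.* Divide $[0,1]$ into $K=pr=\Theta(n^3)$ equal regions. Give each region $l$ a type $\pi(l)\in[p]$, using each type $r$ times. Divide each region into $T^2$ equal cells, and number all $G=KT^2$ cells from left to right. In each region $l$, choose an independent uniform *secret cell* $b_l$.

For $0\le x\le G$, define a vector in $\mathbb R^D$ by
$$P(x)=\frac1GF^\top z_x+\frac1{G^2}\sum_{l=1}^K\Big(\mathbf 1[b_l\le x]-\frac xG\Big)u_{\pi(l)}.$$
Here $z_0=z_G=0$, and the other $z_x$ are independent standard Gaussian vectors. By Chebyshev's inequality, with probability $1-O(D/G)\ge0.99$ all entries of all $P(x)$ lie in $[-\frac12,\frac12]$.

On this event, let $h=(h_1,\dots,h_D)$ equal $P(x)-P(x-1)$ on cell $x$. Each $h_i$ has integral zero. Distribute these functions among $\lfloor n/4\rfloor-1$ teams as in part 3 of Lemma 1. Add one team whose functions are all identically $1$, and let any remaining agents have $v_{i,j}=1/n$.

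*Every secret cell must be cut.* Let $Y_a$ be the union of the secret cells of type $a$. Since $Fu_a=0$, we have $\langle u_a,h\rangle=G^{-2}(\mathbf 1_{Y_a}-r/G)$. In an $\epsilon$-swap stable allocation, $|h_i(A_j)|\le16n\epsilon$ and $|A_j|\le\frac1n+16n\epsilon$. Hence
$$G\,|A_j\cap Y_a|\le r|A_j|+16n\epsilon\sqrt D\,G^3\le\tfrac12+O(n^{11}T^6\epsilon)\le\tfrac12+O(\epsilon^{1/8})<1.$$
So no agent owns a whole secret cell.

*Queries are reads of entries.* By (1), the value of an unknown function on $[0,x/G]$ is $(x\pm P_i(x)/4)/(nG)$ for a known index $i$ and a known sign. This value is linear within cells. The answer to a Cut query thus lies within $1/8$ of a cell of a position computable from the target value. So every query can be answered by reading at most eight entries $P_i(x)$.

After we fix its coins, a $Q$-query protocol becomes an algorithm that reads at most $8Q$ entries and outputs at most $T$ cells. These cells include all the secrets with probability at least $0.6$.

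*Reads carry little information.* Given the secrets, the mean of $P(x)$ depends only on the bit $\mathbf 1[b_l\le x]$, where $l$ is the region containing cell $x$. Its two possible values differ by $G^{-2}u_{\pi(l)}$.

Reveal this bit for free just before the $t$th distinct entry of $P(x)$ is read. This happens at most $8Q/t$ times. Later reads of $P(x)$ carry no further information about the secrets.

Consider an earlier read of a new entry $P_i(x)$, and let $J$ be the set of entries already read at $x$. Choose $w$ supported on $J\cup\{i\}$, with $w_i=1$, such that $Fw$ is orthogonal to the columns of $F$ indexed by $J$. Given the history, reading $P_i(x)$ is equivalent to reading $\langle w,P(x)\rangle$.

Given both the history and the secrets, $z_x$ is a Gaussian conditioned only on the linear equations already read. So $\langle w,P(x)\rangle$ is Gaussian with standard deviation $\|Fw\|/G\ge\|w\|/(2G)$. Its two possible means differ by at most $\|w\|/G^2$. The relative entropy between the two possible laws is at most $2/G^2$, and this bounds the information in the read.

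By the chain rule, the mutual information between the secrets and the whole history is at most
$$8Q\Big(\frac{\ln2}t+\frac2{G^2}\Big)=O(Q/n^2).$$
The vector of secrets is uniform on $T^{2K}$ values. With probability at least $0.6$, it lies in a list of at most $T^K$ values determined by the history. By Fano's inequality, the mutual information is at least $0.6K\ln T-\ln2$. Therefore $Q=\Omega(n^5\log(1/\epsilon))$. ∎

## Discussion

For approximate fairness with bounded densities, polynomially small error and a limited number of cuts, these results answer the question raised in [19]. Asking agents to evaluate fractional allocations is optimal up to polylogarithmic factors for all three fairness notions. The extended Robertson-Webb model is equally good for the first two, but loses a factor of about $n$ for swap stability. The protocols use only the bound $|v_{i,j}|\le M$, so they also apply to cakes and to resources with both desirable and undesirable parts.

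Several questions remain open. We do not treat exact fairness, and Theorem 3 does not cover answers of unlimited precision. We have not optimized the powers of $\log(1/\epsilon)$, so Theorem 5 is most informative when $1/\epsilon$ is at most quasipolynomial in $n$. We also do not know whether a deterministic protocol can reach $n^4$ bits, up to logarithmic factors, for swap stability.
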